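# Semiparametric limits to incoherent imaging through a hard aperture

Claude

*Autonomous unpublished manuscript*

**Abstract.** The exact semiparametric Cramér-Rao bound for moment estimation with direct imaging is known under conditions that hold for a Gaussian point-spread function but fail for a hard aperture. Here I solve the problem for bandlimited point-spread functions with power-law tails, in any dimension. The bound for a moment of order $k$ is finite if and only if the point-spread function has a finite moment of order $2k$. For the sinc and Airy patterns it is infinite for every $k\ge1$, and the minimax mean-square error with $N$ photons, over all biased or unbiased estimators, is of order $(\ln N/\ln\ln N)^{2k-1}/N$. For the sinc pattern I also find the exact constant and a linear estimator that approaches it. Spatial-mode demultiplexing (SPADE) retains an error of order $1/N$ for that aperture, so it outperforms direct imaging by an unbounded factor for every moment and every object size.

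## I. Introduction

Diffraction and photon shot noise together limit what an image can reveal about an incoherent object. When the shape of the object is unknown, the estimation of one of its moments is a semiparametric problem, with infinitely many nuisance parameters. Tsang [1] computed the semiparametric Cramér-Rao bound (CRB) of this problem for direct imaging and for spatial-mode demultiplexing (SPADE) [2–4]. Both bounds are proportional to $1/N$, where $N$ is the mean photon number, and SPADE has a much smaller prefactor for the higher moments of a subdiffraction object.

The direct-imaging result of Ref. [1] requires the point-spread function to have finite moments and a complete family of translates. A Gaussian qualifies. The diffraction pattern of a hard aperture meets neither requirement, and Ref. [1] leaves that case open, asking whether the difficulty is technical or signals a different statistical regime.

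Later work has not, to my knowledge, settled the question. Reference [5] gives a lower bound of order $1/N$ under conditions that can fail when the point-spread function has zeros. Reference [6] evaluates submodel bounds for the sinc pattern numerically, finds that the zeros lower them as Ref. [7] suggests, and notes that the exact bound is unknown. Reference [8] studies the Gaussian and sinc cases through numerical singular-value decompositions. Reference [9] is a recent review.

Here I show that a different regime does occur. Theorem 1 gives the exact CRB without completeness and identifies when it is infinite. Theorem 2 gives the order of the minimax error on both sides of that threshold. Theorem 3 gives the exact asymptotic error for the rectangular aperture left open in Ref. [1].

Several ingredients are borrowed. The link between a finite CRB and the range of the adjoint score operator is van der Vaart's [10]. The filter in Appendix B is a superoscillatory integral of the type studied by Berry [11], and superoscillations were connected to moment estimation in Ref. [6]. The scale $\ln N/\ln\ln N$ occurs in Meister's deconvolution of compactly supported densities [12]. Matching a linear estimator to a hardest one-dimensional submodel follows Donoho and Liu [13], and moment matching is a standard device for mixtures [14]. The factorization in Sec. V is the one used in Szegő's prediction theory [15].

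Section II sets up the model. Sections III–V prove the three theorems, Sec. VI treats SPADE, Sec. VII compares the two measurements, and Sec. VIII concludes. The Appendices supply the technical steps.

## II. Incoherent imaging with a finite aperture

Let $\mathcal P$ be the set of probability measures on the ball $|y|\le\Delta$ in $\mathbb R^d$, with the weak topology. The radius $\Delta>0$ is fixed and need not be small. For an object $F\in\mathcal P$, direct imaging records a Poisson process $n$ on $\mathbb R^d$ with intensity $Nf$, where $N$ is known and

$$f(x)=(H*F)(x)=\int H(x-y)\,dF(y).\tag{2.1}$$

The parameter of interest is

$$\beta(F)=\int b\,dF,\tag{2.2}$$

where $b$ is a nonzero real homogeneous polynomial of degree $k\ge1$. A linear estimator has the statistics

$$\check\beta=\frac1N\int\tilde\beta\,dn,\qquad \mathbb E(\check\beta)=\int\tilde\beta f\,dx,\qquad \mathbb V(\check\beta)=\frac1N\int\tilde\beta^2f\,dx.\tag{2.3}$$

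Write $\hat g(\omega)=\int g(x)e^{-i\omega\cdot x}dx$, and call the support of $\hat g$ the spectrum of $g$. The letters $c$ and $C$ denote positive constants that may change between occurrences. They never depend on $N$ or on the large parameters $M$ and $L$ introduced below.

The point-spread function $H$ is an even probability density. With $m(x)=(1+|x|)^{-p}$ for some $p>d$, I assume the following.

* **(H1)** $\hat H(\omega)>0$ for $|\omega|<2$, and $\hat H(\omega)=0$ for $|\omega|\ge2$.
* **(H2)** $H\le Cm$, and $\int_{|t|\le\delta}H(x-t)\,dt\ge c_\delta m(x)$ for every $\delta>0$.

For example, the pupil function $(1-|\omega|^2)^\alpha 1_{|\omega|<1}$ with $\alpha\ge0$ gives $H\propto J_{\alpha+d/2}^2(|x|)/|x|^{2\alpha+d}$. Condition (H1) holds because $\hat H$ is the autocorrelation of the pupil. Condition (H2) holds with

$$p=d+1+2\alpha,\tag{2.4}$$

because $H$ is analytic and $H\propto|x|^{-p}[\cos^2(|x|-\text{const})+O(1/|x|)]$ at infinity [16]. A hard aperture has $\alpha=0$. For $d=2$ it gives the Airy pattern, and for $d=1$ it gives

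$$H(x)=\frac{\sin^2x}{\pi x^2},\qquad \hat H(\omega)=\max\Big(1-\frac{|\omega|}2,0\Big),\qquad p=2.\tag{2.5}$$

Substituting Eq. (2.5) into Eq. (2.1) gives, uniformly in $F\in\mathcal P$,

$$x^2f(x)=w(x)+O\Big(\frac1{1+|x|}\Big),\qquad w(x)=\frac{1-\operatorname{Re}(\lambda e^{2ix})}{2\pi},\qquad\lambda=\hat F(2).\tag{2.6}$$

Thus $|\lambda|$ is the visibility of the fringes far from the center of the image.

## III. Semiparametric Cramér-Rao bound

For a bounded function $s$, put $g_s=H*(sF)$. If $\int s\,dF=0$, the submodel $(1+ts)F$ has score $g_s/f$ and Fisher information $N\int g_s^2/f$ at $t=0$. The semiparametric CRB is the supremum of the submodel bounds,

$$\mathrm{CRB}=\sup_{s:\ \int s\,dF=0}\frac{(\int bs\,dF)^2}{N\int g_s^2/f\,dx}.\tag{3.1}$$

Call $F$ *extended* if $f\ge cm$ and no nonzero entire function vanishes on its support. By (H2), any $F$ that dominates a positive multiple of Lebesgue measure on some ball is extended.

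For Eq. (2.5), it suffices that the support be infinite, as assumed in Ref. [1]. Such a support has an accumulation point and is not contained in a translate of $\pi\mathbb Z$. Hence $f>0$ and $|\lambda|<1$, and Eq. (2.6) gives $f\ge cm$.

Define two real Hilbert spaces $\mathcal A_\pm$, dual to each other under $\int gh\,dx$, by the norms

$$\|g\|_+^2=\int g^2/m\,dx,\qquad\|h\|_-^2=\int h^2m\,dx.\tag{3.2}$$

Every $F\in\mathcal P$ has $f\le Cm$. For an extended $F$, these norms are therefore equivalent to the ones with $f$ in place of $m$. Appendix A proves three facts.

* **(F1)** $\|g*\xi\|_+\le C\|g\|_+\|\xi\|_+$, and $H\in\mathcal A_+$.
* **(F2)** If $h\in\mathcal A_-$, then $H*h$ is entire.
* **(F3)** If $F$ is extended, the closure of $\{g_s:s\text{ bounded}\}$ in $\mathcal A_+$ consists of all $g\in\mathcal A_+$ with spectrum in $|\omega|\le2$.

By (F3), the tangent space is a proper subspace of the Hilbert space of detector functions, in contrast to Ref. [1]. The bound can nevertheless be computed.

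**Theorem 1.** *Assume (H1) and (H2), and let $F$ be extended.*

*(a) If $2k<p-d$, let $\tilde\beta$ be the polynomial of degree $k$ with $H*\tilde\beta=b$. Then*

$$\mathrm{CRB}=\frac1N\Big(\int\tilde\beta^2f\,dx-\beta^2\Big).\tag{3.3}$$

*(b) If $2k\ge p-d$, then $\mathrm{CRB}=\infty$, and no estimator that is unbiased on $\mathcal P$ has finite variance at $F$.*

*Proof.* (a) Convolution with $H$ is triangular with unit diagonal on polynomials of degree at most $k$, so $\tilde\beta$ exists. For zero-mean $s$ we have $\int bs\,dF=\int(\tilde\beta-\beta)g_s\,dx$. The Cauchy-Schwarz inequality then bounds Eq. (3.1) by Eq. (3.3).

For equality, consider $g=(\tilde\beta-\beta)f$. It lies in $\mathcal A_+$ because $2k<p-d$. Its spectrum lies in $|\omega|\le2$ because $\hat g$ is a combination of derivatives of $\hat f$. By (F3), $g_{s_j}\to g$ for some bounded $s_j$. Since $\int s_j\,dF=\int g_{s_j}\to\int g=0$, each $s_j$ can be centered without changing the limit. Along this sequence the ratio in Eq. (3.1) tends to Eq. (3.3).

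(b) Suppose the CRB is finite. The Riesz theorem gives $h\in\mathcal A_-$ with $\int hg_s\,dx=\int bs\,dF$ for all bounded zero-mean $s$. Adding a constant to $h$ extends this identity to all bounded $s$. Hence $H*h=b$ on the support of $F$, and by (F2) on all of $\mathbb R^d$.

Take $\xi=bm1_{|y|\le L}$. Then (F1) gives

$$\|\xi\|_+^2=\int b\xi\,dy=\int h\,(H*\xi)\,dx\le C\|h\|_-\|\xi\|_+ .$$

Letting $L\to\infty$ yields $\int b^2m<\infty$, which contradicts $2k\ge p-d$.

Finally, the Poisson likelihood ratio of $(1+ts)F$ to $F$ has variance $\exp(Nt^2\int g_s^2/f)-1$. Its covariance with an unbiased estimator is $t\int bs\,dF$. The Cauchy-Schwarz inequality and $t\to0$ give $\mathbb V(\check\beta)\ge\mathrm{CRB}$. ∎

Equation (3.3) is the constrained bound of Ref. [1], now proved without completeness and with only $2k$ finite moments. For the pupils of Sec. II it applies exactly when $\alpha>k-1/2$. For a hard aperture, even the centroid has an infinite bound.

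## IV. Minimax moment estimation with direct imaging

An infinite CRB does not tell how well a biased estimator can do. For a set of objects $\mathcal U\subseteq\mathcal P$, define

$$R_N(\mathcal U)=\inf_{\check\beta}\sup_{F\in\mathcal U}\mathbb E\big[\check\beta-\beta(F)\big]^2,\qquad \ell=\frac{\ln N}{4\ln\ln N},\tag{4.1}$$

where the infimum is over all estimators. The choice $\mathcal U=\mathcal P$ gives the global minimax error, and a small neighborhood of an object gives the local one.

**Theorem 2.** *Assume (H1) and (H2). For every nonempty open $\mathcal U\subseteq\mathcal P$, as $N\to\infty$,*

$$R_N(\mathcal U)\asymp\frac1N\times\begin{cases}1,&2k<p-d,\\ \ln\ln N,&2k=p-d,\\ \ell^{\,2k+d-p},&2k>p-d,\end{cases}\tag{4.2}$$

*where $\asymp$ denotes equality up to constant factors. In particular, $R_N(\mathcal U)\asymp\ell^{2k-1}/N$ for both the sinc and the Airy pattern.*

The right-hand side of Eq. (4.2) has the order of $V(\ell)/N$, where

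$$V(L)=\int_{|y|\le L}|y|^{2k}m(y)\,dy.$$

The scale $\ell$ enters through Stirling's formula. For fixed $\sigma>0$,

$$M\sim2\sigma\ell\quad\Longrightarrow\quad M!=N^{\sigma/2+o(1)},\qquad C^M=N^{o(1)}.\tag{4.3}$$

### A. Upper bound

The estimator uses a bounded filter whose response agrees with $b$ to very high order at the origin. Appendix B constructs it.

**Lemma 1.** *Fix $0<a<2$ and a real $\chi\in C_c^\infty(\mathbb R^d)$ that equals $1$ near the closed unit ball. For each large integer $M$, with $L=M/a$, there is a bounded real function $\tilde\beta_M$ such that*

$$\sup_{|y|\le\Delta}|H*\tilde\beta_M-b|\le\frac{C^M}{M!},\qquad\|\tilde\beta_M\|_-^2\le CV(L).\tag{4.4}$$

*For the point-spread function (2.5), in addition,*

$$\|\tilde\beta_M-b\,\chi(\cdot/L)\|_-^2=O(L^{2k-2}).\tag{4.5}$$

Use $\tilde\beta_M$ in Eq. (2.3), with $M=\lceil2(1+\epsilon)\ell\rceil$ and a fixed $\epsilon>0$. By Eqs. (4.3) and (4.4), the squared bias is at most $N^{-1-\epsilon+o(1)}$ and the variance is at most $CV(\ell)/N$, uniformly on $\mathcal P$. This is the upper bound in Theorem 2.

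### B. Lower bound

A weak perturbation spread over a radius of nearly $\ell$ can be imitated by one confined to $|y|\le\Delta$. Appendix C proves the following precise version.

**Lemma 2.** *Fix $0<\rho<1$. There is $\gamma>0$ such that the following holds for all large $M$. For every real integrable $\xi$ supported in $|y|\le\rho M/2$ with $\int\xi=0$, there is a real $\mu$ supported in $|y|\le\Delta$ with $\int\mu=0$ and*

$$\|\mu\|_\infty\le C^MM!\,\|\xi\|_1,\qquad \|H*(\mu-\xi)\|_++\Big|\int b(\mu-\xi)\,dy\Big|\le Ce^{-\gamma M}\|\xi\|_1.\tag{4.6}$$

Say that $F$ *fills the field* if it dominates a positive multiple of Lebesgue measure on $|y|\le\Delta$. Such objects are extended. They are dense in $\mathcal P$, as one sees by mixing in a small uniform component.

**Lemma 3.** *Let $\mathcal U$ be open and let $F\in\mathcal U$ fill the field. Fix $\epsilon,\rho\in(0,1)$ and put $M=\lfloor2(1-\epsilon)\ell\rfloor$. Suppose that $\xi_M$ satisfies the hypotheses of Lemma 2, that $\|\xi_M\|_1\le M^C$ and $|\int b\xi_M|\ge c$, and that $\int(H*\xi_M)^2/f\le I_M$ with $I_M\ge c$. Then*

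$$R_N(\mathcal U)\ge[1-o(1)]\frac{(\int b\xi_M\,dy)^2}{NI_M}.\tag{4.7}$$

*Proof.* Take $\mu$ from Lemma 2, and let $dF_t=dF+t\mu\,dy$ for $|t|\le t_0=N^{-1/2+\epsilon/4}$. Equations (4.3) and (4.6) give $t_0\|\mu\|_\infty\le N^{-\epsilon/4+o(1)}$. For large $N$, every $F_t$ is therefore a probability measure in $\mathcal U$, and $H*F_t=[1+o(1)]f$ uniformly in $x$ and $t$.

By Eq. (4.6), the Fisher information for $t$ is at most $[1+o(1)]NI_M$, and $d\beta(F_t)/dt=[1+o(1)]\int b\xi_M$.

Apply the van Trees inequality [17] with the prior density $\cos^2(\pi t/2t_0)/t_0$. It bounds the average error of any estimator from below by $(d\beta/dt)^2/(\bar I+\pi^2/t_0^2)$, where $\bar I$ is the average Fisher information. Since $t_0^{-2}=o(N)$, Eq. (4.7) follows. ∎

To finish the proof of Theorem 2, take $\epsilon=\rho=1/2$, $L=M/4$, and

$$\xi_M=(b-\bar b)\,m\,1_{|y|\le L},$$

where the constant $\bar b$ makes $\int\xi_M=0$. Then $\int b\xi_M=\|\xi_M\|_+^2$, and (F1) permits $I_M=C\|\xi_M\|_+^2$.

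Since $b$ is homogeneous and nonconstant, scaling gives $\int_{R/2\le|y|\le R}(b-\bar b)^2dy\ge cR^{2k+d}$ for all $R>0$, whatever the value of $\bar b$. Summing over $R=L,L/2,\dots$ gives $\|\xi_M\|_+^2\ge cV(L)$. Lemma 3 now yields $R_N(\mathcal U)\ge cV(\ell)/N$. ∎

## V. Exact error for the rectangular aperture

Now let $H$ be given by Eq. (2.5) and let $b(y)=y^k$, so that $\beta$ is the moment $\theta_k=\int y^kdF$.

**Theorem 3.** *Let $\mathcal U\subseteq\mathcal P$ be nonempty, open, and convex, and let $v=\inf_{F\in\mathcal U}|\hat F(2)|$. For every $k\ge1$, as $N\to\infty$,*

$$R_N(\mathcal U)=\frac{1+\sqrt{1-v^2}+o(1)}{2\pi(2k-1)\,N}\left(\frac{\ln N}{4\ln\ln N}\right)^{2k-1}.\tag{5.1}$$

*For $\mathcal U=\mathcal P$, the square root equals $\sin2\Delta$ if $\Delta\le\pi/4$ and equals $1$ otherwise.*

For the last statement, note that $|\hat F(2)|\ge\int\cos2y\,dF\ge\cos2\Delta$ when $\Delta\le\pi/4$. In both cases, two equal point sources at $\pm\min(\Delta,\pi/4)$ attain the infimum.

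Shrinking convex neighborhoods give the local minimax constant at any object $F$, with $v=|\hat F(2)|$. This includes objects made of finitely many point sources.

The proof uses two identities. First, for $|\lambda|<1$ define

$$r=\frac{\lambda}{1+\sqrt{1-|\lambda|^2}},\qquad\kappa=\frac1{1+|r|^2}=\frac{1+\sqrt{1-|\lambda|^2}}2.\tag{5.2}$$

Then $\lambda=2\kappa r$, and the fringe pattern in Eq. (2.6) factorizes as

$$w(x)=\frac\kappa{2\pi}\,|1-re^{2ix}|^2.\tag{5.3}$$

Second, let $u_\pm$ be the positive- and negative-frequency parts of a real $u\in L^2(\mathbb R)$. They obey $u=2\operatorname{Re}u_\pm$, $\int|u_\pm|^2=\|u\|_2^2/2$, and $\int u_\pm^2=0$. Let $\varphi$ and $W$ be continuous and $\pi$-periodic, with $W$ real. Expanding the square and applying the Riemann-Lebesgue lemma gives

$$\lim_{L\to\infty}\int\big\{2\operatorname{Re}[u_\pm(z)\varphi(Lz)]\big\}^2W(Lz)\,dz=\|u\|_2^2\,\langle|\varphi|^2W\rangle,\tag{5.4}$$

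where $\langle\cdot\rangle$ is the average over one period.

### A. Efficient estimator

Let $\lambda_*$ be the point of least modulus in the closure of the convex set $\{\hat F(2):F\in\mathcal U\}$. Then $|\lambda_*|=v<1$, because $\mathcal U$ contains an object that fills the field. Let $r$ and $\kappa$ correspond to $\lambda_*$ through Eq. (5.2).

Take $\tilde\beta_M$ from Lemma 1 with $M=\lceil2(1+\epsilon)\ell\rceil$, and put $u(z)=z^{k-1}\chi(z)$. Use the estimator (2.3) with

$$\tilde\beta(x)=\tilde\beta_M(x)+x\zeta(x),\qquad\zeta(x)=2L^{k-1}\operatorname{Re}\Big[u_+(x/L)\frac{re^{2ix}}{1-re^{2ix}}\Big].\tag{5.5}$$

The second term adds no bias. Indeed, the geometric series shows that $\zeta\in L^2$ has spectrum in $|\omega|\ge2$, while $x\mapsto xH(x-y)$ is in $L^2$ with spectrum in $|\omega|\le2$. The two functions are orthogonal for every $y$. The squared bias is thus $o(1/N)$, as in Sec. IV A.

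By Eq. (4.5),

$$\tilde\beta(x)=2L^{k-1}x\operatorname{Re}\frac{u_+(x/L)}{1-re^{2ix}}$$

up to a term of squared norm $O(L^{2k-2})$ in $\mathcal A_-$. The remainder in Eq. (2.6) contributes $o(L^{2k-1})$ to $\int\tilde\beta^2f$, by dominated convergence. For an object with $\hat F(2)=\lambda$, Eq. (5.4) therefore gives

$$\frac1{L^{2k-1}}\int\tilde\beta^2f\,dx\to\|u\|_2^2\Big\langle\frac{w}{|1-re^{2ix}|^2}\Big\rangle=\frac{\|u\|_2^2}{2\pi}\,\frac{1-\operatorname{Re}(\lambda\bar r)}{1-|r|^2}.\tag{5.6}$$

The convergence is uniform in $F$, since $w$ is a combination of $1$, $\cos2x$, and $\sin2x$ with bounded coefficients.

Convexity gives $\operatorname{Re}(\lambda\bar\lambda_*)\ge|\lambda_*|^2$ on $\mathcal U$. The last fraction in Eq. (5.6) is hence at most $(1-2\kappa|r|^2)/(1-|r|^2)=\kappa$, so that

$$\limsup_{N\to\infty}\frac{NR_N(\mathcal U)}{\ell^{2k-1}}\le\Big[\frac{2(1+\epsilon)}a\Big]^{2k-1}\frac{\kappa\|u\|_2^2}{2\pi}.$$

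Let $\epsilon\to0$ and $a\to2$, and let $\chi$ decrease to $1_{[-1,1]}$, so that $\|u\|_2^2\to2/(2k-1)$. This proves the upper bound in Eq. (5.1).

### B. Least favorable submodel

Let $F\in\mathcal U$ fill the field, and now let $r$ and $\kappa$ correspond to $\lambda=\hat F(2)$. Choose a real $\Pi\in C_c^\infty(-1,1)$, and put $Q=\Pi'$ and $u(z)=zQ(z)$. Assume $\int z^{k-1}u\,dz\ne0$. With $M=\lfloor2(1-\epsilon)\ell\rfloor$ and $L=M/2$, define

$$\xi_M(y)=\frac d{dy}\Big\{L\,\Pi(y/L)\big[1+2\operatorname{Re}(re^{2iy})\big]\Big\}.\tag{5.7}$$

This function has zero integral and $\|\xi_M\|_1=O(L^2)$. It is supported in $|y|\le\rho M/2$ for a fixed $\rho<1$. Integration by parts and the Riemann-Lebesgue lemma give

$$\int y^k\xi_M\,dy=L^{k+1}\Big[\int z^{k-1}u\,dz+o(1)\Big].\tag{5.8}$$

Appendix D shows that

$$\|H*\xi_M-g\|_+^2=O(L),\qquad g(x)=2\operatorname{Re}\big[(1-re^{2ix})Q_-(x/L)\big].\tag{5.9}$$

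Since $\hat Q(0)=0$, we have $zQ_-(z)=u_-(z)$. Hence $xg(x)=2L\operatorname{Re}[(1-re^{2ix})u_-(x/L)]$.

Equation (2.6), together with $f\ge cm$ and $w\ge c$, gives $1/f=x^2/w+O(1+|x|)$. The remainder contributes $O(L^2)$ to $\int g^2/f$, because $Q_-$ and $zQ_-$ are in $L^2$. Equations (5.3), (5.4), and (5.9) then yield

$$\int\frac{(H*\xi_M)^2}{f}\,dx=L^3\Big[\frac{2\pi}\kappa\|u\|_2^2+o(1)\Big].\tag{5.10}$$

By Lemma 3,

$$\liminf_{N\to\infty}\frac{NR_N(\mathcal U)}{\ell^{2k-1}}\ge(1-\epsilon)^{2k-1}\frac\kappa{2\pi}\,\frac{(\int z^{k-1}u\,dz)^2}{\|u\|_2^2}.\tag{5.11}$$

The functions $z\Pi'(z)$ are dense in $L^2(-1,1)$. Indeed, a function $h$ orthogonal to all of them has $(zh)'=0$, and $\text{const}/z$ is square-integrable only if it vanishes. The supremum of the last ratio in Eq. (5.11) is therefore $\int_{-1}^1z^{2k-2}dz=2/(2k-1)$.

Finally, let $\epsilon\to0$ and choose $F$ with $|\hat F(2)|\to v$. This proves the lower bound and completes the proof of Theorem 3. ∎

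## VI. Moment estimation with SPADE

For the rectangular aperture, a source at $y$ excites the $q$th point-spread-function-adapted mode [3, 4] with amplitude $A_q(y)=\sqrt{2q+1}\,\mathsf j_q(y)$. Here $\mathsf j_q$ is the spherical Bessel function, and constant phases are absorbed in the modes. Reference [1] proves that, for $j\ge1$,

$$\sum_{q=0}^\infty e_j(q)A_q^2(y)=y^{2j},\qquad e_j(q)=(2j+1)!!\,(2j-1)!!\binom{q+j}{2j}.\tag{6.1}$$

With $n_q$ the photon count in mode $q$, the estimator $N^{-1}\sum_qe_j(q)n_q$ is thus unbiased for $\theta_{2j}$.

An explicit estimator for the odd moments follows from the same identity. The recurrence $(2q+1)\mathsf j_q=y(\mathsf j_{q-1}+\mathsf j_{q+1})$ and $e_j(0)=0$ turn Eq. (6.1) into

$$\sum_{q=0}^\infty[e_j(q)+e_j(q+1)]\,\mathsf j_q(y)\,\mathsf j_{q+1}(y)=y^{2j-1}.\tag{6.2}$$

As in Refs. [4, 6], interfere the mode pairs $(0,1),(2,3),\dots$ for half of the exposure and the pairs $(1,2),(3,4),\dots$ for the other half. The counts $n_q^\pm$ are independent Poisson variables with means $(N/4)\int(A_q\pm A_{q+1})^2dF$. By Eq. (6.2), an unbiased estimator is

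$$\check\theta_{2j-1}=\frac1N\sum_{q=0}^\infty\frac{e_j(q)+e_j(q+1)}{\sqrt{(2q+1)(2q+3)}}\,(n_q^+-n_q^-).\tag{6.3}$$

All the weights grow polynomially in $q$, whereas $|\mathsf j_q(y)|\le\Delta^q/(2q+1)!!$ for $|y|\le\Delta$ [16]. The series for the means and variances therefore converge uniformly on $\mathcal P$, and for every $k\ge1$,

$$\sup_{F\in\mathcal P}\mathbb E(\check\theta_k-\theta_k)^2\le\frac{C}N.\tag{6.4}$$

## VII. Comparison of imaging methods

By Eqs. (5.1) and (6.4), the minimax error of direct imaging exceeds the error of SPADE by a factor of at least

$$c\,(\ln N/\ln\ln N)^{2k-1}.\tag{7.1}$$

In Ref. [1], the advantage is a factor independent of $N$ that becomes large for subdiffraction objects and $k\ge2$. Here it diverges with $N$ for every $\Delta$ and every $k\ge1$, and it holds against biased estimators as well.

Take the second moment as an example. The identity $e_1^2=3e_1+\frac65e_2$ gives the SPADE variance exactly, and for $\Delta\le\pi/4$,

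$$R_N^{(\text{direct})}(\mathcal P)\sim\frac{1+\sin2\Delta}{6\pi}\,\frac{\ell^3}N,\qquad\mathbb V^{(\text{SPADE})}=\frac1N\Big(3\theta_2+\frac65\theta_4\Big).\tag{7.2}$$

The results also show how much the zeros of the point-spread function help when the object shape is unknown. In parametric models, zeros can lower the direct-imaging CRB by a factor of order $\Delta$ [6, 7]. In Eq. (5.1), the fringes enter only through $1+\sqrt{1-v^2}$, so even perfect zeros gain just a factor of two. For an apodized pupil with $\alpha>k-1/2$, Eq. (3.3) shows that $N\,\mathrm{CRB}$ tends to the variance of $\tilde\beta$ under $H$ as $\Delta\to0$. This limit is positive despite the zeros.

## VIII. Conclusion

The failure of the semiparametric theory for a hard aperture reflects a change in the attainable rate. When the point-spread function lacks a moment of order $2k$, the CRB is infinite and the minimax error is governed by the image out to a radius of order $\ln N/\ln\ln N$. For the rectangular aperture, that error is now known with its exact constant, and SPADE avoids the logarithmic penalty.

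Some limitations remain. The minimax results take $N\to\infty$ with $\Delta$ fixed. Since $\ell$ grows very slowly, Eq. (5.1) should not be read as an accurate approximation at moderate photon numbers. For the Airy pattern I have determined the rate but not the constant, and the comparison with SPADE is carried out in one dimension only. Point-spread functions that decay faster than every power are not covered by (H2).

## Appendix A: Tangent space for the bandlimited model

Since $p>d$, splitting the convolution integral at $|y|=|x|/2$ gives $m*m\le Cm$. The Cauchy-Schwarz inequality gives

$$(g*\xi)^2\le(m*m)\,\big[(g^2/m)*(\xi^2/m)\big].$$

Dividing by $m$ and integrating proves the inequality in (F1). Also $H\in\mathcal A_+$ because $H\le Cm$, and $\mathcal A_+$ embeds continuously in $L^1$.

For $h\in\mathcal A_-$, the bound $H(x-y)\le C(1+|y|)^pm(x)$ shows that $H*h$ is continuous and polynomially bounded. Choose a Schwartz function $\phi$ with $\hat\phi$ compactly supported and equal to $1$ on $|\omega|\le2$. Then $H=H*\phi$, so $H*h=(H*h)*\phi$ has compact spectrum and is entire. This proves (F2).

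The norm $\|g\|_+$ is equivalent to the $L^2$ Sobolev norm of $\hat g$ of order $p/2$. Because $p/2>d/2$, that Sobolev space is preserved under composition with any smooth $\Phi$ with $\Phi(0)=0$ [18]. Given $a<2$, choose $\Phi(t)=1/t$ for $t\ge\min_{|\omega|\le a}\hat H$, and put $\hat K_a=\Phi\circ\hat H$. Then $K_a$ is real and even, and

$$K_a\in\mathcal A_+,\qquad\hat K_a\hat H=1\quad\text{on }|\omega|\le a.\tag{A1}$$

To prove (F3), let $\mathcal B$ be the closed subspace of $\mathcal A_+$ with spectrum in $|\omega|\le2$. It contains every $g_s$. Suppose $h\in\mathcal A_-$ annihilates every $g_s$. Then $H*h$ vanishes on the support of $F$, and hence everywhere by (F2). So $h$ annihilates $H*\xi$ for all bounded compactly supported $\xi$, and by (F1) for all $\xi\in\mathcal A_+$.

If $g\in\mathcal A_+$ has spectrum in $|\omega|\le a<2$, then $g=H*(K_a*g)$, so $h$ annihilates $g$. Such functions are dense in $\mathcal B$, because $g(t\,\cdot)\to g$ in $\mathcal A_+$ as $t\uparrow1$. Thus $h$ annihilates $\mathcal B$, which proves (F3).

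## Appendix B: Construction of the filter

This appendix proves Lemma 1. Define

$$\Omega(s)=M\frac s{|s|}\sin\frac{|s|}M,\qquad|\Omega(s)|\le\min(M,|s|),\qquad|\Omega(s)-s|\le\frac{|s|^3}{6M^2}.\tag{B1}$$

Each component $\Omega_l$ is bounded on $\mathbb R^d$ and entire of exponential type $1/M$. By the Paley-Wiener-Schwartz theorem, the operator $D_l$ with symbol $i\Omega_l$ is convolution with a distribution supported in $|z|\le1/M$. (For $d=1$ it is a central difference.) On polynomials it acts as $D_l=\partial_l(1+\nabla^2/6M^2+\cdots)$.

For a real polynomial $P$ of degree at most $k$, let

$$E_P(z)=\frac1{(2\pi)^d}\int\widehat{P\chi}(s)\,e^{iz\cdot\Omega(s)}\,ds.$$

For a multi-index $\mathbf j$ with $|\mathbf j|\le M$, the support property gives

$$\partial^{\mathbf j}E_P(0)=D^{\mathbf j}(P\chi)(0)=D^{\mathbf j}P(0).$$

This vanishes for $k<|\mathbf j|\le M$. The Taylor polynomial of $E_P$ of order $M$ therefore has degree at most $k$. As a linear function of $P$, it is the identity plus $O(M^{-2})$. For large $M$ there is thus a polynomial $P=b+O(M^{-2})$ for which this Taylor polynomial equals $b$.

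With that $P$, define

$$\tilde\beta_M(x)=\frac{L^k}{(2\pi)^d}\int\widehat{P\chi}(s)\,\frac{e^{ix\cdot\Omega(s)/L}}{\hat H(\Omega(s)/L)}\,ds.\tag{B2}$$

All the frequencies obey $|\Omega/L|\le a<2$, so $\tilde\beta_M$ is bounded. It is real because $\Omega$ is odd. Its response is $b_M(y)=(H*\tilde\beta_M)(y)=L^kE_P(y/L)$, whose Taylor polynomial of order $M$ is $b$ by homogeneity.

The functions $\widehat{P\chi}$ are bounded in the Schwartz space uniformly in $M$. Taylor's remainder for the exponential, at orders $M$ and $k$ respectively, gives

$$|b_M-b|\le CL^k\frac{(a|y|)^{M+1}}{(M+1)!},\qquad|b_M-b|\le C\frac{|y|^{k+1}}L.$$

The first inequality proves the first part of Eq. (4.4). The second, together with $|b_M|\le CL^k$, gives $|b_M|\le C\min(|y|,L)^k$ and hence $\|b_M\|_-^2\le CV(L)$.

By Eq. (A1), $\tilde\beta_M=K_a*b_M$. Convolution with $K_a$ is bounded on $\mathcal A_-$, by (F1) and duality. This proves the second part of Eq. (4.4).

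For Eq. (2.5), we have $|1/\hat H(\Omega/L)-1|\le|s|/[(2-a)L]$. Use this bound, Eq. (B1), and $P-b=O(M^{-2})$ to compare Eq. (B2) with the Fourier inversion formula for $b\chi$. The result is

$$|\tilde\beta_M(x)-b(x)\chi(x/L)|\le CL^k\Big[\frac1L+\min\Big(1,\frac{|x|}{L^3}\Big)\Big].$$

The integral of the square against $(1+|x|)^{-2}$ is $O(L^{2k-2}+L^{2k-3})$, which proves Eq. (4.5). ∎

## Appendix C: Compression of an object perturbation

This appendix proves Lemma 2. Normalize $\|\xi\|_1=1$, put $R=2/\sqrt\rho>2$, and fix an integer $j\ge\max(k,p/2)$.

I use the following elementary *coefficient bound*. For a polynomial of degree at most $2M$, the sum of the absolute values of its coefficients is at most $C^M$ times its $L^2$ norm on a fixed ball centered at the origin. This follows by expanding it in products of Legendre polynomials on an inscribed cube.

For $|\omega|\le R$, the Jacobi-Anger expansion [16] reads

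$$e^{-i\omega\cdot y}=J_0(R|y|)+2\sum_{q\ge1}(-i)^qJ_q(R|y|)\,T_q\Big(\frac{\omega\cdot y}{R|y|}\Big),\tag{C1}$$

where $T_q$ is the Chebyshev polynomial. By Markov's inequality, the derivatives of $T_q$ up to order $j$ are bounded by $q^{2j}$ on $[-1,1]$. Shifting the contour in Bessel's integral gives $|J_q(x)|\le\exp(x\sinh\tau-q\tau)$ for $x,\tau\ge0$.

On the support of $\xi$ we have $R|y|\le\sqrt\rho\,M$. Choose $\tau>0$ with $\sqrt\rho\sinh\tau<\tau$. The sum of the terms with $q>M$ in Eq. (C1) is then exponentially small in $M$, as are its $\omega$-derivatives up to order $j$.

Keep the terms with $q\le M$, integrate against $\xi$, and subtract the value at $\omega=0$. Since $\hat\xi(0)=0$, this produces a polynomial $P(\omega)=\sum P_{\mathbf j}\omega^{\mathbf j}$ of degree at most $M$ with

$$P(0)=0,\qquad P(-\omega)=\overline{P(\omega)},\qquad\|P-\hat\xi\|_{C^j(|\omega|\le R)}\le Ce^{-\gamma M}\tag{C2}$$

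for some $\gamma\in(0,1)$. As $|\hat\xi|\le1$, the coefficient bound gives $\sum|P_{\mathbf j}|\le C^M$.

On real polynomials $G$ of degree at most $2M$, define the real linear functional

$$\Lambda(G)=\sum_{\mathbf j}P_{\mathbf j}\,(i\partial)^{\mathbf j}G(0).$$

Only derivatives of order at most $M$ occur, so the coefficient bound gives $|\Lambda(G)|\le C^MM!\,\|G\|_{L^2(|y|\le\Delta)}$.

Let $\mu$ be the polynomial of degree at most $2M$ that represents $\Lambda$ in $L^2(|y|\le\Delta)$, extended by zero outside the ball. Its $L^2$ norm is at most $C^MM!$. The coefficient bound, used once more, gives $\|\mu\|_\infty\le C^MM!$.

By construction, the Taylor polynomial of $\hat\mu$ of order $2M$ is $P$. In particular, $\int\mu=P(0)=0$. For large $M$, Taylor's remainder gives

$$\|\hat\mu-P\|_{C^j(|\omega|\le R)}\le\frac{C^MM!}{(2M-j)!}\le e^{-M}.\tag{C3}$$

By Eqs. (C2) and (C3), $\hat\mu-\hat\xi$ is $O(e^{-\gamma M})$ in $C^j(|\omega|\le R)$. Its derivatives of order $k$ at the origin determine $\int b(\mu-\xi)$, which is therefore $O(e^{-\gamma M})$.

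Finally, multiply $\hat\mu-\hat\xi$ by a fixed smooth even cutoff that equals $1$ on $|\omega|\le2$ and is supported in $|\omega|<R$. This leaves $\hat H(\hat\mu-\hat\xi)$ unchanged and gives a function whose Sobolev norm of order $p/2$ is $O(e^{-\gamma M})$. Then (F1) yields $\|H*(\mu-\xi)\|_+\le Ce^{-\gamma M}$. ∎

## Appendix D: Image of the least favorable perturbation

This appendix proves Eq. (5.9). Differentiation followed by convolution with $H$ has the symbol $S(\omega)=i\omega\hat H(\omega)$. Equation (2.5) gives

$$S(t)=it+\eta_0(t),\qquad S(2+t)=-it\,1_{t<0}+\eta_1(t).$$

Each remainder $\eta$ is Lipschitz, with $|\eta(t)|\le Ct^2$ and $|\eta'(t)|\le C|t|$ almost everywhere.

Apply these two expansions to the terms of Eq. (5.7) with carriers $1$ and $re^{2iy}$. The term with carrier $\bar re^{-2iy}$ follows by conjugation. The leading parts sum to

$$Q(x/L)-2\operatorname{Re}\big[re^{2ix}Q_-(x/L)\big]=g(x).$$

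Each remaining term is a carrier times a function with Fourier transform $\eta(t)L^2\hat\Pi(Lt)$. The squared $L^2$ norm of this transform is $O(1/L)$, and that of its derivative is $O(L)$. Since $p=2$, Plancherel's theorem gives $\|H*\xi_M-g\|_+^2=O(L)$. ∎
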